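\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\deal}{\mathrm{deal}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\congest}{\textsc{congest}}
\newcommand{\local}{\textsc{local}}
\newcommand{\HVC}{\textsc{mwhvc}}
\newcommand{\Cover}{\textsc{Cover}}

\title{Distributed Covering with Arbitrary Monotone Constraints,\\ and Set Cover with Expected Ratio $f$ in $O(\log\Delta)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic \congest{} algorithm that $(f+\eps)$-approximates covering problems with additive cost and \emph{arbitrary} monotone constraints. Each constraint involves at most $f$ variables, and each variable occurs in at most $\Delta$ constraints. For constant $f$ and $\eps$ the algorithm takes $O(\log\Delta/\log\log\Delta)$ rounds, which is optimal. Ben-Basat, Even, Kawarabayashi and Schwartzman proved this bound for weighted hypergraph vertex cover (set cover), and we keep their dependence on $f$, $\Delta$ and $\eps$. In particular, the bound now holds for all covering integer programs, with or without multiplicity constraints.

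We also improve their theorem on hypergraph vertex cover itself. First, randomization removes both $f$ and $\eps$ from the running time. For every $f\ge2$ we compute, in $O(\log\Delta)$ rounds, a cover whose expected weight is below $f$ times the optimum; their deterministic bound for ratio $f$ is $O(f\log n)$. This extends to all zero-one covering programs. Second, if the primal graph of the hypergraph has arboricity at most $\lambda$, then the deterministic bound holds with $\min\{\Delta,\lambda^{f-1}\}$ in place of $\Delta$.

We assume that the nodes know $f$ and $\Delta$ (and $\lambda$ in the last result), and that the numbers in the input are polynomially bounded.
\end{abstract}

\section{Introduction}
In the \emph{Monotone Covering} problem, the vertices of a hypergraph $G=(V,E)$ are non-negative variables. Every hyperedge is a constraint on its variables that, once satisfied, stays satisfied when they are increased. We seek an assignment of minimum total value that satisfies all the constraints. Let $n=|V|$, let $f$ bound the size of the hyperedges, and let $\Delta$ bound the vertex degrees. Minimum Weight Hypergraph Vertex Cover (\HVC), or equivalently weighted set cover with frequency $f$, is the case in which each constraint asks that one of its variables $v$ reach the weight $w(v)$. Covering integer linear programs (ILPs) are another case.

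The network has one node per variable and one per constraint, and a constraint is linked to its variables. Communication is synchronous. Messages have $O(\log n)$ bits in the \congest{} model and any length in the \local{} model.

\subsection{Related work}
Table~\ref{tbl} lists the results closest to ours. Logarithms are binary unless a base is shown.

\paragraph{Hypergraph Vertex Cover.}
Every constant approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds, even for randomized \local{} algorithms on unweighted graphs~\cite{KMW16}. This was matched for weighted graphs in~\cite{BCS17}, and for unweighted hypergraphs in~\cite{EGM18}. Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS} matched it for \HVC, improving on~\cite{KVY94,KMW06}. For any $\alpha\ge2$, their algorithm has ratio $f+\eps$ and takes $O(\log_\alpha\Delta+\alpha f\log(f/\eps))$ rounds. With a suitable $\alpha$ this is $O(T(f,\Delta,\eps))$, where
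\[
T(f,\Delta,\eps)\triangleq L+\frac{\log\Delta}{\log\left(2+(\log\Delta)/L\right)},\qquad L\triangleq f\log(f/\eps).
\]
A polynomially small $\eps$ gives ratio $f$ in $O(f\log n)$ rounds.

More recently, Dhulipala et al.~\cite{DDLM24} obtained expected ratio $(1+\eps)f$ for unweighted instances with $O(\eps^{-2}\log(\Delta/\eps))$ sampling steps. For $f=2$ and constant $\eps$, Davies-Peck~\cite{DP26} obtained ratio $2+\eps$ in $O(\log n/\log^2\log n)$ randomized \local{} rounds. That bound is incomparable to bounds in terms of $\Delta$.

\paragraph{General Covering.}
Koufogiannakis and Young gave a sequential $f$-approximation for monotone constraints~\cite{KY13}, and a randomized \local{} implementation with $O(\log^2|E|)$ rounds~\cite{KY11}. They also allow submodular costs, which we do not. In the \local{} model, covering ILPs have a randomized $(1+\eps)$-approximation in $\tilde O(\eps^{-1}\log n)$ rounds~\cite{CL23}.

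In \congest, ILPs are handled in~\cite{BEKS} by a reduction to \HVC. Let $M$ be the largest ratio of a right-hand side to a nonzero coefficient in its row. The reduction raises the rank to $f\lceil\log M+1\rceil$, so its running time depends on $M$ and the ratio it yields is $f\lceil\log M+1\rceil+\eps$. (The 2019 preprint states the ratio as $f+\eps$.)

\paragraph{Sparse Graphs.}
For unweighted graphs of constant arboricity, Solomon~\cite{Sol18} obtained a $(2+\eps)$-approximate vertex cover in a constant number of rounds. Amiri, Siebertz and Wawrzyniak~\cite{ASW26} removed the $\eps$ for graphs that exclude a fixed minor.

\subsection{Our contributions}
We strengthen the main theorem of~\cite{BEKS} in three ways. All three results hold in \congest, for polynomially bounded inputs and known $f$ and $\Delta$.

First, the theorem holds for every Monotone Covering instance. We give a deterministic $(f+\eps)$-approximation in $O(T(f,\Delta,\eps))$ rounds (Theorem~\ref{thm:det}), which is optimal for constant $f$ and $\eps$ by~\cite{KMW16}. The algorithm accesses a constraint only by testing whether a given vector satisfies it. For ILPs, $M$ disappears from both the ratio and the running time, and variables may have upper bounds.

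Second, for \HVC{} and for all zero-one covering programs, a randomized algorithm achieves expected ratio $f-(20f\Delta)^{-2}$ in
\[
O(\log\Delta)
\]
rounds, with an absolute hidden constant (Theorem~\ref{thm:rand}). Feasibility and the round bound hold with certainty. Compared with the bound $O(f\log n)$ for ratio $f$, the factor $f$ is removed and $n$ is replaced by $\Delta$. For constant $f$ this is within $O(\log\log\Delta)$ of the lower bound. For \HVC{} the result matters most when $f=O(\log\Delta)$, since LP rounding gives ratio $O(\log\Delta)$~\cite{KMW06}. For arbitrary monotone constraints we get the same expected ratio in $O(f\log(f\Delta))$ rounds.

Third, consider the \emph{primal graph} of an \HVC{} instance, in which two vertices are adjacent if they share a hyperedge. If its arboricity is at most a known $\lambda$, then $O(T(f,\min\{\Delta,\lambda^{f-1}\},\eps))$ rounds suffice for a deterministic $(f+\eps)$-approximation (Theorem~\ref{thm:arb}). For constant $f$ and $\eps$ this is $O(\log\lambda/\log\log\lambda)$, however large the degrees are.

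\begin{table}[t]
\centering\small
\begin{tabular}{|lclll|}
\hline
problem & det. & ratio & rounds & algorithm\\\hline
\HVC & yes & $f$ & $O(f^2\Delta^2+f\Delta\log^*W)$ & \cite{AS10}\\
\HVC & yes & $f$ & $O(f\log n)$ & \cite{BEKS}\\
\HVC, zero-one ILP & no & $<f$, expected & $O(\log\Delta)$ & \textbf{Theorem~\ref{thm:rand}}\\\hline
\HVC & yes & $f+\eps$ & $O(T(f,\Delta,\eps))$ & \cite{BEKS}\\
\HVC & yes & $f+\eps$ & $O(T(f,\min\{\Delta,\lambda^{f-1}\},\eps))$ & \textbf{Theorem~\ref{thm:arb}}\\\hline
ILP & yes & $f+\eps$ & $O(\eps^{-4}f^4\log f\log(M\Delta))$ & \cite{KMW06} and rounding\\
monotone & no & $f$ & $O(\log^2|E|)$, \local & \cite{KY11}\\
monotone & yes & $f+\eps$ & $O(T(f,\Delta,\eps))$ & \textbf{Theorem~\ref{thm:det}}\\
monotone & no & $<f$, expected & $O(f\log(f\Delta))$ & \textbf{Theorem~\ref{thm:rand}}\\\hline
\end{tabular}
\caption{Distributed covering algorithms. $W$ is the largest weight, and $\lambda$ bounds the arboricity of the primal graph.}\label{tbl}
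\end{table}

\subsection{Tools and techniques}
\paragraph{Uniform payments.}
In the method of~\cite{KY13}, an unsatisfied constraint pays the same amount to each of its variables. One of them is still below its value in an optimal solution, so a $1/f$ fraction of the spending can be charged to the optimum. As in~\cite{BEKS}, we call the size of a payment a \emph{deal}, change deals multiplicatively, and count raise and stuck iterations separately. Such dynamics also appear in~\cite{Gha16,EGM18}.

\paragraph{The challenge.}
In~\cite{BEKS}, a vertex slows down its edges as it approaches its weight. A general variable has no single target. Each constraint cares about different values of it, and these values move as the other variables grow.

\paragraph{Our algorithm.}
We let the constraints decide. A constraint pays only if it would stay unsatisfied even if all pending deals were paid. It then multiplies its deal by $\alpha$; otherwise it divides the deal by $\alpha$. Targets appear only in the analysis, where they are chosen in hindsight. The main step is Lemma~\ref{lem:key}: for \emph{every} target, the final distance of a variable from that target is exponentially small in the number of iterations in which its pending deals reached it.

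\paragraph{Removing $f$ and $\eps$.}
The factor $f$ in the running time arises because the variables of a constraint can take turns delaying it. For zero-one programs we stop early and buy each variable with probability equal to the fraction of its price that has been paid, in the spirit of Pitt~\cite{Pit85}. Delays by different variables then add up in the exponent of the failure probability. The proof truncates coefficients as in knapsack-cover inequalities~\cite{CFLP00}. Finally, one step of random local exchanges saves enough to cancel an error of $1/\mathrm{poly}(f\Delta)$. Local exchanges serve a similar purpose in~\cite{ASW26}.

\paragraph{Arboricity.}
We shrink hyperedges to subsets that a near-optimal cover hits anyway. This combines the degree threshold of~\cite{Sol18} with a weighted analogue of the standard sunflower reduction for hitting set.

\section{Problem Formulation}\label{sec:problem}
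For a vector $x\in\RR_{\ge0}^V$, let $|x|\triangleq\sum_v x(v)$. We write $x\wedge y$ for the coordinatewise minimum, and $a^+$ for $\max\{a,0\}$. Monotone Covering is the following problem.

\medskip\noindent
\begin{tabular}{lp{0.78\textwidth}}
\textbf{Input:} & A hypergraph $G=(V,E)$, with parallel edges allowed, and for each $e\in E$ a nonempty closed set $S_e\subseteq\RR^e_{\ge0}$ such that $x\in S_e$ and $y\ge x$ imply $y\in S_e$.\\
\textbf{Output:} & A vector $x\in\RR^V_{\ge0}$ that \emph{satisfies} every $e\in E$, meaning $x|_e\in S_e$.\\
\textbf{Objective:} & Minimize $|x|$.
\end{tabular}

\medskip\noindent
Fix an optimal solution $x^*$ and let $\opt\triangleq|x^*|$. We use monotonicity in the following form:
\begin{equation}\label{eq:mono}
\text{if $x$ satisfies $e$ and $y$ does not, then $x(v)>y(v)$ for some $v\in e$.}
\end{equation}
Let $\tau(e)$ be the least $t\ge 0$ for which $(t,\dots,t)\in S_e$. Edges with $\tau(e)=0$ are always satisfied, and we discard them. Every $e$ has a vertex $v$ with $x^*(v)\ge\tau(e)$, and therefore
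\begin{equation}\label{eq:tau}
\sum_{e\in E}\tau(e)\le\Delta\cdot\opt .
\end{equation}

A covering ILP minimizes $\sum_v w(v)\xi_v$ over integer vectors $\xi$ with $A\xi\ge b$ and $0\le\xi_v\le d_v$. Here $A$ and $b$ have non-negative integer entries, the weights are positive integers, and $d_v$ is a positive integer or $\infty$. We assume that the program is feasible. To write it as Monotone Covering, take one edge for the support of each row, regard $x(v)$ as the money spent on $v$, and decode
\[
\xi_v=\min\{d_v,\lfloor x(v)/w(v)\rfloor\}.
\]
The set $S_e$ consists of the vectors whose decoding satisfies row $e$. The decoded solution costs at most $|x|$, and the two problems have the same optimal value. A \emph{zero-one program} has $d_v=1$ for all $v$. \HVC{} is the zero-one program with rows $\sum_{v\in e}\xi_v\ge1$; there $\tau(e)=\min_{v\in e}w(v)$.

\section{Distributed Approximation Algorithm for Monotone Covering}
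\subsection{Input}
Each edge $e$ can test membership in $S_e$. All nodes know the bounds $f\ge2$ and $\Delta\ge2$, and the parameter $\eps\in(0,1]$.

\paragraph{Assumptions.}
We assume that $f$, $\Delta$ and $1/\eps$ are $n^{O(1)}$, and that $1\le\tau(e)\le n^{O(1)}$ for all $e$. The last condition holds for ILPs whose weights and right-hand sides are $n^{O(1)}$. We use these assumptions to bound the length of the messages.

\subsection{Output}
Each vertex $v$ outputs its own coordinate $z(v)$ of a feasible vector $z$.

\subsection{Communication Network}
The nodes are $V\cup E$, with a link between $v$ and $e$ whenever $v\in e$. Two distinct vertices are \emph{neighbors} if some edge contains both. A vertex has fewer than $f\Delta$ neighbors.

\subsection{Parameters and Variables}
\begin{itemize}
\item The multiplier $\alpha\ge2$ and the precision $\beta\le1$ are powers of two.
\item The parameter $\Lambda\in[1,\Delta]$ must satisfy $\sum_e\tau(e)\le\Lambda\cdot\opt$. By Eq.~\eqref{eq:tau} we may take $\Lambda=\Delta$, and we do so until Section~\ref{sec:arb}.
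\item Each edge holds a number $\deal(e)$. Each vertex holds the sum $x(v)$ of the payments it has received. A subscript $i$ denotes the value after iteration $i$.
\item The pending deals of $v$ and its tentative output are
\[
r_i(v)\triangleq\sum_{e\ni v}\deal_i(e),\qquad z_i(v)\triangleq(1+\beta)\,x_i(v)+r_0(v).
\]
\end{itemize}

\subsection{Algorithm \Cover}
\begin{enumerate}
\item Initialization. Set $x_0(v)\gets0$ for all $v$. Each edge $e$ sets $\deal_0(e)$ to the largest power of two that is strictly less than $\beta\tau(e)/\Lambda$, and sends it to its vertices.
\item For $i=1,2,\dots$ do:
\begin{enumerate}
\item Each vertex $v$ sends $x_{i-1}(v)$, $r_{i-1}(v)$ and $z_{i-1}(v)$ to its edges.
\item Each edge $e$ that has not terminated applies the first case that fits.
\begin{itemize}
\item \emph{Done:} $z_{i-1}$ satisfies $e$. Then $e$ terminates, and its deal is $0$ from now on.
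\item \emph{Raise:} $x_{i-1}+r_{i-1}$ does not satisfy $e$. Then $e$ pays $\deal_{i-1}(e)$ to each of its vertices and sets $\deal_i(e)\gets\alpha\cdot\deal_{i-1}(e)$.
\item \emph{Stuck:} otherwise. Then $e$ pays nothing and sets
\[
\deal_i(e)\gets\max\{\deal_{i-1}(e)/\alpha,\ \deal_0(e)\}.
\]
\end{itemize}
The edge tells its vertices which case occurred.
\item Each vertex $v$ obtains $x_i(v)$ by adding the new payments to $x_{i-1}(v)$.
\end{enumerate}
\end{enumerate}

\paragraph{Termination.}
When all the edges of a vertex $v$ have terminated, its variables no longer change, and it outputs $z(v)$.

\paragraph{Execution in \congest.}
An iteration takes two rounds. Message lengths are bounded in Appendix~\ref{app:congest}.

\section{Algorithm Analysis}
\subsection{Feasibility and Approximation Ratio}
The vectors $x_i$ and $z_i$ are non-decreasing in $i$, and an edge terminates only when $z$ satisfies it. Hence the output is feasible.

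\begin{claim}\label{clm:safe}
If $e$ pays in iteration $i$, then $x_i$ does not satisfy $e$. In particular, the total that $e$ ever pays to any one vertex is at most $\tau(e)$.
\end{claim}
\begin{proof}
We have $x_i\le x_{i-1}+r_{i-1}$, and the latter vector does not satisfy $e$. So $x_i(v)<\tau(e)$ for some $v\in e$. The second statement follows because $e$ pays all its vertices equally.
\end{proof}

\begin{lemma}\label{lem:cost}
For every $t\ge0$,\quad $|z_t|\le f\cdot|x_t\wedge x^*|+2\beta f\cdot\opt$.
\end{lemma}
\begin{proof}
Suppose that $e$ pays in iteration $i\le t$. By Claim~\ref{clm:safe} and Eq.~\eqref{eq:mono}, some $v\in e$ has $x_i(v)<x^*(v)$. Charge $\deal_{i-1}(e)$ to one such $v$. The payment increases $|x|$ by at most $f$ times this charge.

Every amount charged to $v$ was also paid to $v$. Thus, if $v$ is last charged in iteration $i$, its total charge is at most $x_i(v)\le\min\{x_t(v),x^*(v)\}$. Summing over $v$ gives $|x_t|\le f|x_t\wedge x^*|\le f\cdot\opt$.

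Also $|r_0|\le f\sum_e\beta\tau(e)/\Lambda\le\beta f\cdot\opt$. The lemma follows from $|z_t|=|x_t|+\beta|x_t|+|r_0|$.
\end{proof}

\begin{corollary}\label{cor:ratio}
If $\beta\le\eps/(2f)$, then the output costs at most $(f+\eps)\cdot\opt$.
\end{corollary}

For \HVC{} with $\Lambda=\Delta$, the corollary also holds with respect to the fractional optimum, as in~\cite{BEKS}. Indeed, Claim~\ref{clm:safe} gives $x_t\le w$, so the total payments of the edges form a feasible dual solution. So do the numbers $\tau(e)/\Delta$. Weak duality then bounds both $|x_t|$ and $|r_0|$ as above.

\subsection{Communication Rounds Analysis}
Let $\sigma_t(e)$ be the number of iterations among the first $t$ in which $e$ is stuck.

\subsubsection{Raise or Stuck Iterations}
We first show that an edge that survives for a long time is often stuck.

\begin{lemma}\label{lem:raise}
If $z_t$ does not satisfy $e$, then $t\le2\sigma_t(e)+1+\log_\alpha(2\Lambda/\beta)$.
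\end{lemma}
\begin{proof}
The edge has not terminated, so it raised its deal in $t-\sigma_t(e)$ iterations. Hence
\[
\deal_t(e)\ge\alpha^{t-2\sigma_t(e)}\cdot\deal_0(e)\ge\alpha^{t-2\sigma_t(e)}\cdot\frac{\beta\tau(e)}{2\Lambda}.
\]
The deal starts below $\tau(e)$. It grows only when it is paid, and a paid deal is at most $\tau(e)$ by Claim~\ref{clm:safe}. So $\deal_t(e)\le\alpha\tau(e)$, and the lemma follows.
\end{proof}

In the next lemma, $\theta$ is arbitrary and may depend on the whole execution.

\begin{lemma}\label{lem:key}
Fix a vertex $v$, an iteration $t$, and a number $\theta>x_t(v)$. Let $N$ be the number of indices $i\in\{0,\dots,t-1\}$ with $x_i(v)+r_i(v)\ge\theta+r_0(v)$. Then
\[
\theta-x_t(v)\le\theta\cdot\left(1-\frac1{3\alpha}\right)^{N}.
\]
\end{lemma}
\begin{proof}
We omit the argument $v$. Let $s_i\triangleq\sum_{e\ni v}(\deal_i(e)-\deal_0(e))^+$. Then $s_0=0$ and $r_i\le s_i+r_0$.

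Consider the term of an edge $e$ in $s_{i+1}$. If $e$ raises in iteration $i+1$, the term is at most $\alpha$ times the payment of $e$ to $v$. If $e$ is stuck, it is at most $1/\alpha$ times the term of $e$ in $s_i$. If $e$ has terminated, it is $0$. Therefore
\[
s_{i+1}\le\alpha(x_{i+1}-x_i)+s_i/\alpha .
\]
Define $\Phi_i\triangleq\theta-x_i+s_i/\alpha$. The last inequality gives
\[
\Phi_{i+1}\le\theta-x_i+\frac{s_i}{\alpha^2}=\Phi_i-\frac{\alpha-1}{\alpha^2}\,s_i ,
\]
so $\Phi$ never increases. If $i$ is counted in $N$, then $s_i\ge\theta-x_i$, and hence $s_i\ge\frac{\alpha}{\alpha+1}\Phi_i$. For such $i$,
\[
\Phi_{i+1}\le\left(1-\frac{\alpha-1}{\alpha(\alpha+1)}\right)\Phi_i\le\left(1-\frac1{3\alpha}\right)\Phi_i .
\]
Since $\Phi_0=\theta$ and $\Phi_t\ge\theta-x_t$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:stuck}
If $z_t$ does not satisfy $e$, then $\sigma_t(e)\le3\alpha f\ln(2/\beta)$.
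\end{lemma}
\begin{proof}
If $e$ is stuck in iteration $i+1\le t$, then $x_i+r_i$ satisfies $e$. By Eq.~\eqref{eq:mono}, some $v\in e$ has
\[
x_i(v)+r_i(v)>z_t(v)=(1+\beta)x_t(v)+r_0(v).
\]
Fix $v\in e$, and suppose that this inequality holds for $N$ indices $i<t$. If $x_t(v)=0$, then no edge of $v$ has raised its deal, so $r_i(v)\le r_0(v)$ and $N=0$. Otherwise, Lemma~\ref{lem:key} with $\theta=(1+\beta)x_t(v)$ gives
\[
\frac\beta2\le\frac{\beta}{1+\beta}\le\exp\left(-\frac N{3\alpha}\right).
\]
So $N\le3\alpha\ln(2/\beta)$. Summing over the at most $f$ vertices of $e$ completes the proof.
\end{proof}

\subsubsection{Putting it Together}
\begin{theorem}\label{thm:iter}
Algorithm \Cover{} terminates after $O(\log_\alpha\Lambda+\alpha f\log(2/\beta))$ iterations.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:raise} and~\ref{lem:stuck}, $z_t$ satisfies every edge once $t>6\alpha f\ln(2/\beta)+1+\log_\alpha(2\Lambda/\beta)$. All remaining edges terminate in the next iteration.
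\end{proof}

\begin{theorem}\label{thm:det}
Under the assumptions of Section~3.1, a deterministic \congest{} algorithm computes an $(f+\eps)$-approximation for Monotone Covering in $O(T(f,\Delta,\eps))$ rounds.
\end{theorem}
\begin{proof}
Let $\Lambda=\Delta$, and let $\beta$ be the largest power of two that is at most $\eps/(2f)$. Corollary~\ref{cor:ratio} gives the ratio. Theorem~\ref{thm:iter} gives $O(\log_\alpha\Delta+\alpha L)$ rounds, where $L=f\log(f/\eps)$.

Put $Q=2+(\log\Delta)/L$, and let $\alpha$ be the least power of two that is at least $\sqrt Q$. Then $\log_\alpha\Delta\le2\log\Delta/\log Q$, and
\[
\alpha L\le2L\sqrt Q=O(LQ/\log Q)=O(L+\log\Delta/\log Q).\qedhere
\]
\end{proof}

\begin{corollary}
Consider covering ILPs with polynomially bounded data, with or without upper bounds on the variables. If $f\log(f/\eps)=O(\log^{0.99}\Delta)$, then Algorithm \Cover{} gives ratio $f+\eps$ in $O(\log\Delta/\log\log\Delta)$ rounds. Given a polynomial upper bound on $\opt$, it gives ratio $f$ in $O(f\log n)$ rounds.
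\end{corollary}
\begin{proof}
Use the encoding of Section~\ref{sec:problem}. For the second statement take $\eps=n^{-O(1)}$ below $1/\opt$. The decoded cost is then an integer smaller than $f\cdot\opt+1$.
\end{proof}

\section{Approximation with Expected Ratio Below $f$}\label{sec:rand}
We call a random vector $y$ \emph{$\beta$-good} if it is always feasible and
\begin{equation}\label{eq:good}
\EE|y|\le f\cdot\EE|y\wedge x^*|+3\beta f\cdot\opt .
\end{equation}
By Lemma~\ref{lem:cost} and $z_t\ge x_t$, the output of Algorithm \Cover{} is $\beta$-good. We first find a $\beta$-good vector faster for zero-one programs. We then turn any $\beta$-good vector, for small $\beta$, into a solution with expected ratio below $f$.

\subsection{Zero-One Covering Programs}
Consider the following procedure for a zero-one program.
\begin{enumerate}
\item Run $t$ iterations of Algorithm \Cover{} with $\alpha=2$ and $\Lambda=\Delta$.
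\item Each vertex $v$ independently draws $X_v\in\{0,1\}$ with $\Pr[X_v=1]=\min\{1,z_t(v)/w(v)\}$, and sets $y(v)\gets w(v)X_v$.
\item Each edge $e$ whose row is violated by $X$ adds $\tau(e)$ to $y(v)$ for all $v\in e$.
\end{enumerate}
The last step makes $y$ feasible. The next lemma shows that it is rarely needed.

\begin{lemma}\label{lem:round}
The probability that $X$ violates row $e$ is at most $(f+20)\cdot0.95^{\sigma_t(e)}$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_t(e)$, and write the row as $\sum_{v\in e}a_v\xi_v\ge b$. Let $N_v$ be the number of indices $i<t$ with $x_i(v)+r_i(v)\ge w(v)$. We first show that
\begin{equation}\label{eq:miss}
\Pr[X_v=0]\le(5/6)^{N_v}.
\end{equation}
This is clear if $z_t(v)\ge w(v)$. Otherwise $\theta=w(v)-r_0(v)$ exceeds $x_t(v)$, and Lemma~\ref{lem:key} gives $w(v)-z_t(v)\le\theta-x_t(v)\le w(v)(5/6)^{N_v}$.

Let $F\triangleq\{v\in e: N_v>\sigma/3\}$. By Eq.~\eqref{eq:miss},
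\begin{equation}\label{eq:F}
\Pr[X_v=0\text{ for some }v\in F]\le f\cdot(5/6)^{\sigma/3}\le f\cdot0.95^\sigma .
\end{equation}
Let $b'\triangleq b-\sum_{v\in F}a_v$. If $b'\le0$, we are done. Otherwise set $c_v\triangleq\min\{1,a_v/b'\}$ for $v\in e\setminus F$. For every $U\subseteq e\setminus F$, the indicator vector of $F\cup U$ satisfies the row if and only if $\sum_{v\in U}c_v\ge1$.

If $e$ is stuck in iteration $i+1$, then $U=\{v\in e\setminus F: x_i(v)+r_i(v)\ge w(v)\}$ has this property. Summing over the stuck iterations gives
\begin{equation}\label{eq:sum}
\sum_{v\in e\setminus F}c_vN_v\ge\sigma .
\end{equation}

Let $q\triangleq\frac1{20}(5/6)^{\sigma/3}$, and consider $v\in e\setminus F$. If $N_v\ge1$, then Eq.~\eqref{eq:miss} and $N_v\le\sigma/3$ give
\[
\EE\big[q^{X_v}\big]\le(5/6)^{N_v}+q\le\tfrac{21}{20}(5/6)^{N_v}\le(7/8)^{N_v}.
\]
If $N_v=0$, the bound $\EE[q^{X_v}]\le(7/8)^{N_v}$ is trivial. Since $c_v\le1$, Jensen's inequality gives $\EE[q^{c_vX_v}]\le(7/8)^{c_vN_v}$. By Markov's inequality, independence and Eq.~\eqref{eq:sum},
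\[
\Pr\Big[\sum_{v\in e\setminus F}c_vX_v<1\Big]\le\frac1q\prod_{v\in e\setminus F}\EE\big[q^{c_vX_v}\big]\le20\left(\frac65\right)^{\sigma/3}\left(\frac78\right)^{\sigma}\le20\cdot0.95^\sigma .
\]
The row is violated only if this event or the event in Eq.~\eqref{eq:F} occurs.
\end{proof}

\begin{lemma}\label{lem:zo}
For a zero-one program, the procedure returns a $\beta$-good vector for a suitable $t=O(\log(f\Delta/\beta))$.
\end{lemma}
\begin{proof}
Let $k$ be the least integer with $(f+20)\cdot0.95^k\le\beta/\Delta$, and let $t=2k+1+\lceil\log(2\Delta/\beta)\rceil$.

If $z_t$ satisfies $e$, then $X$ always satisfies row $e$, because $X_v=1$ whenever $z_t(v)\ge w(v)$. Otherwise $\sigma_t(e)\ge k$ by Lemma~\ref{lem:raise}, and the row is violated with probability at most $\beta/\Delta$ by Lemma~\ref{lem:round}. Using Eq.~\eqref{eq:tau} and Lemma~\ref{lem:cost},
\[
\EE|y|\le|z_t|+\frac\beta\Delta\sum_e f\,\tau(e)\le f|x_t\wedge x^*|+3\beta f\cdot\opt .
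\]
In a zero-one program, optimality forces $x^*(v)\in\{0,w(v)\}$. Hence
\[
\EE\min\{y(v),x^*(v)\}\ge x^*(v)\cdot\Pr[X_v=1]=\min\{z_t(v),x^*(v)\}\ge\min\{x_t(v),x^*(v)\}.
\]
So $|x_t\wedge x^*|\le\EE|y\wedge x^*|$, and Eq.~\eqref{eq:good} follows.
\end{proof}

\subsection{Local Exchanges}
This step applies to every Monotone Covering instance. Let $D$ be the least power of two that is at least $f\Delta$, and let $\eta\triangleq1/(32D^2)$.

Given a feasible vector $y$ and a vertex $v$, let $y^v$ be the vector with value $\frac34y(v)$ at $v$ and value $y(u)+y(v)/(8D)$ at every $u\neq v$. We call $v$ \emph{loose} if $y^v$ satisfies every edge that contains $v$. The following steps take $O(1)$ rounds.
\begin{enumerate}
\item Each vertex sends $y(v)$ to its edges and learns from their replies whether it is loose.
\item Each loose vertex marks itself independently with probability $1/(2D)$. A marked vertex with no marked neighbor is \emph{selected}.
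\item Each selected vertex $v$ lowers its value by $y(v)/4$, and each edge containing $v$ adds $y(v)/(8D)$ to each of its other vertices. Denote the result by $y'$.
\end{enumerate}

\begin{lemma}\label{lem:trim}
If $y$ is $\beta$-good and $\beta\le\eta/(9f)$, then $y'$ is always feasible and $\EE|y'|\le(f-\eta/3)\cdot\opt$.
\end{lemma}
\begin{proof}
An edge $e$ contains at most one selected vertex. If it contains none, then $y'\ge y$ on $e$. If it contains the selected vertex $v$, then $y'\ge y^v$ on $e$. In both cases $y'$ satisfies $e$.

Condition on $y$, and let $Y$ be the sum of $y(v)$ over the loose vertices. A loose vertex $v$ is selected with probability at least $\frac1{2D}(1-\frac D{2D})=\frac1{4D}$. It then reduces the cost by at least $y(v)/4-D\cdot y(v)/(8D)=y(v)/8$. Thus
\begin{equation}\label{eq:save}
\EE\big[\,|y'|\bigm| y\,\big]\le|y|-\frac{Y}{32D}\le|y|-\eta Y .
\end{equation}

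Suppose that $v$ is not loose. Then some $e\ni v$ is satisfied by $x^*$ but not by $y^v$. By Eq.~\eqref{eq:mono}, either $x^*(v)>\frac34y(v)$, or $x^*(u)>y(u)+y(v)/(8D)$ for some neighbor $u$. In both cases
\[
y(v)\le\tfrac43x^*(v)+8D\sum_{u\text{ neighbor of }v}(x^*(u)-y(u))^+ .
\]
Let $g\triangleq\sum_u(x^*(u)-y(u))^+=\opt-|y\wedge x^*|$. Summing over the vertices that are not loose gives $|y|-Y\le\frac43\opt+8D^2g$. We substitute this in Eq.~\eqref{eq:save} and take expectations:
\[
\EE|y'|\le(1-\eta)\,\EE|y|+\tfrac43\eta\cdot\opt+\tfrac14\EE g .
\]
Eq.~\eqref{eq:good} states that $\EE|y|\le(f+3\beta f)\opt-f\,\EE g$. Since $g\ge0$ and $(1-\eta)f\ge1/4$, the terms containing $\EE g$ have a non-positive sum. Hence, using $f\ge2$,
\[
\EE|y'|\le\left(f-\eta f+\tfrac43\eta+3\beta f\right)\opt\le\left(f-\tfrac23\eta+\tfrac13\eta\right)\opt .\qedhere
\]
\end{proof}

\subsection{Putting it Together}
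\begin{theorem}\label{thm:rand}
Under the assumptions of Section~3.1, a \congest{} algorithm with private random bits always returns a feasible solution, and its expected cost is at most $\left(f-(20f\Delta)^{-2}\right)\opt$. It takes
\begin{enumerate}
\item[(a)] $O(\log\Delta)$ rounds for zero-one covering programs, and in particular for \HVC;
\item[(b)] $O(f\log(f\Delta))$ rounds for Monotone Covering.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta$ be the largest power of two that is at most $\eta/(9f)$, so $\log(1/\beta)=O(\log(f\Delta))$. Compute a $\beta$-good vector and apply Lemma~\ref{lem:trim}. Since $D<2f\Delta$, we have $\eta/3\ge(20f\Delta)^{-2}$.

For~(b), the $\beta$-good vector is the output of Algorithm \Cover{} with $\alpha=2$, and Theorem~\ref{thm:iter} bounds the rounds. For~(a) with $f\le\Delta$, Lemma~\ref{lem:zo} provides it in $O(\log(f\Delta))=O(\log\Delta)$ rounds.

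For~(a) with $f>\Delta$ we proceed directly, in $O(1)$ rounds. Each edge finds a cheapest set of its vertices that satisfies its own row, and we output the union of these sets. The cost is at most $\sum_e\sum_{v\in e}x^*(v)\le\Delta\cdot\opt\le(f-1)\cdot\opt$.
\end{proof}

\section{Approximation in Hypergraphs of Small Arboricity}\label{sec:arb}
Consider an \HVC{} instance whose primal graph $P$ has arboricity at most $\lambda$. Then $P$ has an orientation with out-degrees at most $\lambda$. In this section the nodes know $\lambda$, and the vertices have distinct $O(\log n)$-bit identifiers. We shrink the edges until Algorithm \Cover{} can be run with a small $\Lambda$. Any cover of the shrunken edges covers the original ones.

Let $K\triangleq\lambda(1+8f^2/\eps)$. For a nonempty set $B\subseteq V$, let $\mu(B)\triangleq\min_{v\in B}w(v)$. A \emph{blocker} of $B$ is a set $Z\subseteq V\setminus B$ that meets every current edge containing $B$. Its \emph{price} is $\sum_{u\in Z}\mu(B\cup\{u\})$. We call $B$ \emph{heavy} if it has no blocker of price at most $K\mu(B)$. A current edge has no blocker at all, so it is heavy.

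\begin{lemma}\label{lem:heavy}
For every cover $C$ of the current edges, some vertex set of weight at most $(1+\eps/(8f^2))\,w(C)$ meets all heavy sets.
\end{lemma}
\begin{proof}
Let $C_v$ be the set of neighbors of $v$ in $P$ that belong to $C$. Define
\[
H\triangleq\Big\{v\notin C:\ \sum_{u\in C_v}\min\{w(u),w(v)\}>Kw(v)\Big\}.
\]
For each edge $uv$ of $P$ between $H$ and $C$, bound $\min\{w(u),w(v)\}$ by the weight of its tail. This gives $Kw(H)\le\lambda(w(H)+w(C))$, that is, $w(H)\le\frac{\eps}{8f^2}w(C)$.

Let $B$ be heavy and disjoint from $C$, and let $v$ be a lightest vertex of $B$. Then $C_v$ is a blocker of $B$, so its price $\sum_{u\in C_v}\min\{w(u),w(v)\}$ exceeds $Kw(v)$. Hence $v\in H$. It follows that $C\cup H$ meets all heavy sets.
\end{proof}

\paragraph{The reduction.}
In $O(f)$ rounds, every vertex learns the identifiers and weights in each of its edges. All edges start unfrozen. We then run $f$ phases of the following form.
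\begin{enumerate}
\item Each vertex $v$ considers the subsets $B\ni v$ of its current edges. For each such $B$ that is not heavy, it fixes a blocker $Z_v(B)$ of price at most $K\mu(B)$. This is a local computation, since every edge containing $B$ contains $v$.
\item For each current edge $e\ni v$, the vertex $v$ starts from $B=\{v\}$ and, while $B$ is not heavy, adds to $B$ a vertex of $Z_v(B)\cap e$. This ends with a heavy set $B_v(e)\subseteq e$. If $B_v(e)\neq e$, then $v$ reports one vertex of $e\setminus B_v(e)$ to $e$.
\item An unfrozen edge that receives no report becomes \emph{frozen} and never changes again. Every other unfrozen edge deletes exactly one of the reported vertices and announces the deletion.
\end{enumerate}
A phase takes $O(1)$ rounds. An edge can shrink at most $f-1$ times, so all edges are frozen after $f$ phases. Finally, among edges that have become the same set, the vertex of least identifier in that set keeps one and discards the others.\footnote{As stated, Step~1 solves hitting set instances locally. For polynomial local computation, find an $f$-approximate blocker only for the sets that arise in Step~2, and stop growing $B$ when there is none or its price exceeds $fK\mu(B)$. The final set is still heavy, and $K$ becomes $fK$ in Lemma~\ref{lem:reduce}.}

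\begin{lemma}\label{lem:reduce}
The resulting instance has optimal value $\opt'\le(1+\eps/(4f))\cdot\opt$, and its edges satisfy $\sum_e\tau(e)\le2fK^{f-1}\cdot\opt'$.
\end{lemma}
\begin{proof}
After a phase, every edge contains a set that was heavy at the start of that phase. Applying Lemma~\ref{lem:heavy} once per phase gives $\opt'\le(1+\eps/(8f^2))^f\opt\le(1+\eps/(4f))\opt$.

Fix a vertex $v$ and a phase. Let $\mathcal B_k$ be the family of sets of size $k$ that arise at $v$ in Step~2. Every member of $\mathcal B_{k+1}$ has the form $B\cup\{u\}$, where $B\in\mathcal B_k$ is not heavy and $u\in Z_v(B)$. Hence
\[
\sum_{B\in\mathcal B_{k+1}}\mu(B)\le K\sum_{B\in\mathcal B_k}\mu(B).
\]
So the sum of $\mu$ over $\mathcal B_1\cup\dots\cup\mathcal B_f$ is at most $(1+K+\dots+K^{f-1})\,w(v)\le2K^{f-1}w(v)$.

Every edge that contains $v$ and becomes frozen in this phase belongs to that union. The final edges are distinct sets and have $\tau(e)=\mu(e)$, so summing over the phases gives $\sum_{e\ni v}\tau(e)\le2fK^{f-1}w(v)$. Now sum over the vertices $v$ of an optimal cover of the resulting instance.
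\end{proof}

\begin{theorem}\label{thm:arb}
Suppose that the assumptions of Section~3.1 hold, and that the primal graph has arboricity at most a known $\lambda\ge1$. Then a deterministic \congest{} algorithm computes an $(f+\eps)$-approximation for \HVC{} in $O(T(f,\Delta',\eps))$ rounds, where $\Delta'=\min\{\Delta,\lambda^{f-1}\}$.
\end{theorem}
\begin{proof}
Apply the reduction, which takes $O(f)$ rounds. Then run Algorithm \Cover{} with $\Lambda=\min\{\Delta,2fK^{f-1}\}$, and with $\beta$ the largest power of two that is at most $\eps/(4f)$. By Lemma~\ref{lem:reduce} and Corollary~\ref{cor:ratio}, the ratio is at most $(f+\eps/2)(1+\eps/(4f))\le f+\eps$.

We have $\log\Lambda\le\log\Delta'+O(L)$, so Theorem~\ref{thm:iter} gives $O(\log_\alpha\Delta'+\alpha L)$ rounds. Choose $\alpha$ as in the proof of Theorem~\ref{thm:det}, with $\Delta'$ in place of $\Delta$.
\end{proof}

Graphs of maximum degree $\lambda$ have arboricity at most $\lambda$. By~\cite{KMW16}, the dependence on $\lambda$ is therefore optimal for constant $f$ and $\eps$.

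\appendix
\section{Adaptation to the CONGEST Model}\label{app:congest}
In all our applications $\alpha$, $1/\beta$ and $\Lambda$ are $n^{O(1)}$. We check that every message fits in $O(\log n)$ bits.
\begin{enumerate}
\item For an ILP with polynomially bounded data, each vertex first sends its weight, its upper bound and its coefficient to each of its edges. An edge can then test membership in $S_e$ by itself.
\item A power of two $p$ is less than $\beta\tau(e)/\Lambda$ exactly when the constant vector $p\Lambda/\beta$ lies outside $S_e$. So $\deal_0(e)$ is found by $O(\log n)$ local membership tests.
\item Let $\delta\triangleq\min_e\deal_0(e)$, so $\delta\ge\beta/(2\Lambda)$. Every nonzero deal of $e$ is a power of two between $\delta$ and $\alpha\tau(e)$. By Claim~\ref{clm:safe}, $x_i(v)\le\sum_{e\ni v}\tau(e)$. Hence $x_i(v)$, $r_i(v)$ and $z_i(v)$ are multiples of the power of two $\beta\delta\ge n^{-O(1)}$, and are at most $n^{O(1)}$. They can be sent exactly.
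\item In the rounding step of Section~\ref{sec:rand}, $\tau(e)$ equals one of the weights. The exchange step only divides values by the powers of two $4$ and $8D$. All other messages of that section have $O(1)$ bits.
\item Each message of the reduction in Section~\ref{sec:arb} carries at most one identifier and one weight.
\end{enumerate}
\end{document}
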